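# Irrelevant regressors make the minimax estimator asymptotically normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add $m$ columns of pure Gaussian noise to the design of a linear regression and fit by the minimax method. For every continuous symmetric error law, the error in the original parameters is at most of the order of the root mean square of the $m$ spurious coefficients. We obtain normal limits with explicit variances in all three domains of maximum attraction. If $m$ is proportional to the sample size $N$, the estimator is $\sqrt N$-consistent whenever the errors have finite variance, although without the added columns it may be inconsistent.

## 1. Introduction

Suppose that we observe
$$y=X\theta+\epsilon,\tag{1}$$
where $X$ is a nonrandom $N\times q$ matrix with rows $x_j$, the parameter $\theta\in\mathbb R^q$ is unknown, and $\epsilon_1,\dots,\epsilon_N$ are i.i.d. with distribution function (d.f.) $F$. The minimax, or Chebyshev, estimator (MME) minimizes the largest absolute residual. In the location model
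$$y_j=\theta+\epsilon_j,\qquad j=1,\dots,N,\tag{2}$$
it is the midrange.

Ivanov, Matsak and Polotskiy [10] showed that, for replicated designs, the accuracy of the MME is governed by the normalizing constants of extreme value theory. The MME beats the least squares estimator (LSE) for some bounded errors, but it is inconsistent already for Laplace errors. Knight [11] found limit laws for more general designs of fixed dimension. Yi and Neykov [18] bounded the Euclidean error for uniform noise and random designs of growing dimension.

We ask what happens to the MME of $\theta$ if we also fit regressors that have nothing to do with the data.

**Definition 1.** Let $\Xi$ be a random $N\times m$ matrix independent of $\epsilon$. An *augmented MME* is any pair $(\hat\theta,\hat w)$ that attains
$$\hat\Delta=\min_{\tau\in\mathbb R^q,\ w\in\mathbb R^m}\|y-X\tau-\Xi w\|_\infty .\tag{3}$$

By the Gauss–Markov theorem, such columns cannot improve the LSE. The following observation suggests that the MME is different.

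**Statement 1.** *In model (2), let the errors be symmetric and let the entries of $\Xi$ be independent symmetric signs. Then the law of the set of all vectors $(\hat\theta-\theta,\hat w_1,\dots,\hat w_m)$ is invariant under permutations of the $m+1$ coordinates.*

So the total error is shared among $m+1$ coefficients, of which we need only one. From now on the entries of $\Xi$ are independent $N(0,1)$ variables. The exact symmetry is then lost, but we prove that an asymptotic form of it holds for general designs, with no condition on the tails of $F$.

**Remark 1.** For a wholly Gaussian design, normality of a single coefficient follows from rotation invariance [6]; see [2] for penalized estimators. This argument says nothing about deterministic columns, not even about an intercept. Lei, Bickel and El Karoui [13] allow deterministic columns, but their theorem concerns sums of smooth, strongly convex losses with sub-Gaussian errors, and it does not cover (3). Noise columns have been used before to imitate ridge regularization in interpolating least squares [12] and as a yardstick of significance [4].

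## 2. The main theorems

We write $|\cdot|$ for the Euclidean norm and $\eta$ for an $N(0,1)$ variable independent of everything else. Put $\bar F=1-F$, $x_F=\sup\{x:F(x)<1\}$ and $\gamma_n=F^{-1}(1-1/n)$.

As in [10], $F\in D(G)$ means that $b_n(\max_{j\le n}\epsilon_j-a_n)$ has limiting d.f. $G$ for some $a_n$ and $b_n>0$. Here $G$ is one of
$$\Phi_\alpha(x)=e^{-x^{-\alpha}}\ (x>0),\qquad \Psi_\alpha(x)=e^{-|x|^\alpha}\ (x\le0),\qquad \Lambda(x)=e^{-e^{-x}}.$$
Noninteger indices of $a_n,b_n$ are rounded down. We let $N\to\infty$ and assume throughout that:

**(A1)** $F$ is continuous and symmetric;

**(A2)** $q$ is fixed, $\Sigma_N=X^TX/N$ is invertible, and $\max_j|\Sigma_N^{-1/2}x_j|\le B$ for a constant $B$;

**(A3)** $\ln m/\ln\ln N\to\infty$ and $\limsup m/N<1$.

The designs of [10], in which $k$ points spanning $\mathbb R^q$ are repeated equally often, satisfy (A2) with $B^2=k$.

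By Lemma 1 below, $\hat w$ is almost surely (a.s.) unique and nonzero. The vector $\hat\theta$ need not be unique, and the results hold for every choice of it. Set
$$T_N=\frac{\sqrt m}{|\hat w|}\,\Sigma_N^{1/2}(\hat\theta-\theta).$$
The minimax fit of the errors by the noise columns alone is a linear programming problem (LPP). By duality its value is
$$\Delta^\circ=\min_w\|\epsilon-\Xi w\|_\infty=\max\{\langle\lambda,\epsilon\rangle:\ \|\lambda\|_1\le1,\ \Xi^T\lambda=0\}.\tag{4}$$
Let $\ell$ be the shortest maximizer in (4), rescaled so that $|\ell|=1$.

**Theorem 1.** *Uniformly over all $F$ satisfying (A1),*
$$T_N=\Sigma_N^{-1/2}X^T\ell+o_P(1).\tag{5}$$
*Moreover:*

*(i) for every unit vector $e$ and every $x>0$,*
$$\limsup_{N\to\infty}\ \sup_F\ \mathbb P(|\langle e,T_N\rangle|>x)\le2e^{-x^2/(2B^2)};$$

*(ii) if $\|\ell\|_\infty\to0$ in probability, then $T_N\xrightarrow{D}N(0,I_q)$.*

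Part (i) is analogous to the behavior of Student's statistic under symmetry [5]. The next two theorems determine the size of $|\hat w|$ and verify the condition in (ii).

**Theorem 2.** *Let $m/N\to\kappa\in(0,1)$.*

*(i) We have $\Sigma_N^{1/2}(\hat\theta-\theta)=O_P(|\epsilon|/N)$. In particular, this vector tends to zero in probability if $\mathbb E|\epsilon_1|<\infty$.*

*(ii) Let $\mathbb E\epsilon_1^2<\infty$. For $\sigma>0$ define $\Delta(\sigma)>0$ by*
$$\mathbb E\big(|\epsilon_1+\sigma\eta|-\Delta(\sigma)\big)_+^2=\kappa\sigma^2 .$$
*Then $\Delta(\cdot)$ has a unique minimizer $\sigma_\kappa$, and*
$$T_N\xrightarrow{D}N(0,I_q),\qquad \sqrt N\,\Sigma_N^{1/2}(\hat\theta-\theta)\xrightarrow{D}N\big(0,\kappa^{-1}\sigma_\kappa^2I_q\big).$$

**Theorem 3.** *Let $n=2N/m\to\infty$. Suppose that one of the following cases holds, and define $\sigma_N$ accordingly.*

1. *$F\in D(\Lambda)$ and $-\ln\bar F$ is convex on some interval $[x_0,x_F)$. Put $\sigma_N=\sqrt2/b_n$.*

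2. *$F\in D(\Psi_\alpha)$ with $\alpha>0$. Let $M(\tau)=\mathbb E(\eta+\tau)_+^{\alpha+2}$, and let $\tau_\alpha$ be the unique minimizer of $\tau^{-\alpha}M(\tau)$ on $(0,\infty)$. Put*
$$\sigma_N=\frac{c_\alpha}{b_n},\qquad c_\alpha=\Big(\frac{(\alpha+1)(\alpha+2)}{2M(\tau_\alpha)}\Big)^{1/\alpha}.$$

3. *$F\in D(\Phi_\alpha)$ with $\alpha>2$. Put*
$$\sigma_N=\frac{d_\alpha\,\gamma_{2n\ln n}}{\sqrt{2\ln n}},\qquad d_\alpha=\Big(\frac2{(\alpha-1)(\alpha-2)}\Big)^{1/\alpha}.$$

*Then*
$$T_N\xrightarrow{D}N(0,I_q),\qquad \frac{\sqrt m}{\sigma_N}\,\Sigma_N^{1/2}(\hat\theta-\theta)\xrightarrow{D}N(0,I_q).$$

**Example 1.** Take model (2) with Laplace density $\frac12e^{-|x|}$, the example of inconsistency in [10]. Here $b_n=1$, so for $m=o(N)$,
$$\sqrt m\,(\hat\theta-\theta)\xrightarrow{D}N(0,2).$$
With $m$ irrelevant regressors, the MME is asymptotically as accurate as the mean of $m$ observations.

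**Example 2.** Take model (2) with $N(0,1)$ errors. The error of the midrange has order $(\ln N)^{-1/2}$. For $m=o(N)$, Theorem 3 gives
$$\sqrt{m\ln(N/m)}\,(\hat\theta-\theta)\xrightarrow{D}N(0,1).$$
For $m/N\to\kappa$, substitute $\Delta=t\sqrt{1+\sigma^2}$ in Theorem 2. Differentiation shows that the minimum occurs at $\mathbb P(|\eta|>t)=\kappa$. Hence $\sigma_\kappa^2=v/(\kappa-v)$, where $v=\mathbb E(|\eta|-t)_+^2$. For $t=1$, that is, $m\approx0.317N$, the asymptotic variance is about $2.85/N$.

**Remark 2.** Let $m=\lfloor N^r\rfloor$ with $0<r<1$. In Theorem 3 the error has order $N^{-p+o(1)}$, where
$$p=\frac r2\ \text{ for }\Lambda,\qquad p=\frac r2+\frac{1-r}\alpha\ \text{ for }\Psi_\alpha,\qquad p=\frac r2-\frac{1-r}\alpha\ \text{ for }\Phi_\alpha .$$
Thus $p$ moves linearly from the exponent of the midrange to that of the LSE. In these cases the added columns worsen the exponent only for $\Psi_\alpha$ with $\alpha<2$, which is where [10] found the MME superior to the LSE. For $\Phi_\alpha$, the threshold for consistency is $r=2/(\alpha+2)$.

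Theorem 1(i) also gives a confidence interval that requires no knowledge of $F$.

**Corollary 1.** *In model (2), for $0<\delta<1$, the interval*
$$\hat\theta\pm|\hat w|\sqrt{2\ln(2/\delta)/m}$$
*has asymptotic coverage at least $1-\delta$, uniformly over all continuous symmetric $F$.*

**Remark 3.** We do not treat $m$ bounded by a power of $\ln N$. For errors of infinite variance we obtain (5) and the bounds above, but we do not identify a limit law.

## 3. Proofs of the main results

"With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line, and $N$ is always large. The letter $h$ denotes a standard Gaussian vector in $\mathbb R^N$ independent of $\epsilon$. Put
$$K=\lfloor m^{1/30}\rfloor,\qquad\omega=K^{-7/5}.$$
By (A3), $\ln N=K^{o(1)}$.

To prove Theorem 1, we show that the nearly optimal dual vectors form a set of small diameter (Lemma 3). We project this set by $X$ together with $K$ of the noise columns. These columns mask the non-Gaussianity of $X$ (Lemma 4), so the projection is almost round in the relevant directions. This fixes the direction of the vector of coefficients. The roundness argument is modeled on Milman's proof of Dvoretzky's theorem; see [17], and [9] for Gaussian projections of cones.

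*Proof of Statement 1.* Write $\Xi=(\xi_{ji})$ and $u=\tau-\theta$. Multiply the $j$th residual $\epsilon_j-u-\sum_i\xi_{ji}w_i$ by an independent symmetric sign $s_j$. This does not change the objective. The variables $s_j\epsilon_j,s_j,s_j\xi_{j1},\dots,s_j\xi_{jm}$ are independent, and the last $m+1$ of them have the same law. ∎

**Lemma 1.** *Let $m\ge1$ and $m+q<N$, where $q=0$ is allowed. Then a.s. $\hat w$ is unique and nonzero, and $\hat w/|\hat w|$ is uniform on the sphere.*

*Proof.* By (A1), $\epsilon$ a.s. avoids any given proper subspace, so $\hat\Delta>0$. Take a solution $\lambda$ of the LPP dual to (3), with support $I$ and sign vector $s$. By complementary slackness, every minimizer satisfies
$$X_I(\hat\theta-\theta)+\Xi_I\hat w=\epsilon_I-\hat\Delta s .$$
Let the rows of $Q$ be an orthonormal basis of $\ker X_I^T$. There are finitely many possible $I$, and for each of them $Q\Xi_I$ is standard Gaussian and a.s. has full rank. Its rows are dependent, because $\lambda_I\in\ker X_I^T\cap\ker\Xi_I^T$. So it has more than $m$ rows and rank $m$. Therefore the equation $Q\Xi_I\hat w=Q(\epsilon_I-\hat\Delta s)$ determines $\hat w$.

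If $\hat w=0$, then $Q\epsilon_I\in\mathbb R\,Qs$. This has probability zero, since $Q$ has at least two rows. The last claim follows from the rotation invariance of the rows of $\Xi$. ∎

We use Gordon's comparison theorem [7] in the following form [16, Theorem 3]. Let $\Gamma$ be a standard Gaussian matrix and $g',g''$ independent standard Gaussian vectors. If $u,v$ range over compact subsets of the unit spheres and $f$ is continuous, then
$$\mathbb P\Big(\min_u\max_v[\langle v,\Gamma u\rangle+f(u,v)]\le0\Big)\le2\,\mathbb P\Big(\min_u\max_v[\langle g',u\rangle+\langle g'',v\rangle+f(u,v)]\le0\Big).$$

**Lemma 2.** *Let $\Gamma$ be a standard Gaussian $N\times p$ matrix, and let $g\sim N(0,I_p)$ be independent of $h$. For a closed set $S$ of unit vectors in $\mathbb R^N$ and a closed convex set $U\subset\mathbb R^N$,*
$$\mathbb P(S\cap\ker\Gamma^T\ne\emptyset)\le2\,\mathbb P\big(\max_{\lambda\in S}\langle\lambda,h\rangle\ge|g|\big),\tag{6}$$
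$$\mathbb P(\Gamma e\in U\text{ for some unit }e)\le2\,\mathbb P\big(\operatorname{dist}(h,U)\le|g|\big).\tag{7}$$

*Proof.* For (6), apply Gordon's theorem to $\min_{\lambda\in S}\max_{|e|=1}\langle e,\Gamma^T\lambda\rangle$. For (7) with compact $U$, apply it to $\min_{|e|=1}\max_{|\lambda|=1}[\langle\lambda,\Gamma e\rangle-\max_{u\in U}\langle\lambda,u\rangle]$. A general $U$ is an increasing union of compact convex sets. ∎

For $z\in\mathbb R^N$ and $\Delta\ge0$, define the polyhedral cone
$$\mathcal C_\Delta(z)=\{\lambda:\ \langle\lambda,z\rangle\ge\Delta\|\lambda\|_1\}.$$
By duality, for $\Delta>0$ it meets $\ker\Gamma^T$ nontrivially if and only if $\min_w\|z-\Gamma w\|_\infty\ge\Delta$.

**Lemma 3.** *Let $\max_j|z_j|$ be attained at only one index. There is $\Delta_0=\Delta_0(z)>0$ such that the following hold w.h.p., uniformly in $z$, for a standard Gaussian $N\times p$ matrix $\Gamma$:*

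*(i) if $p\le m+K^2$, then $\min_w\|z-\Gamma w\|_\infty>\Delta_0$;*

*(ii) if $p=m-K$, then the set of unit vectors in $\mathcal C_{\Delta_0}(z)\cap\ker\Gamma^T$ has diameter at most $K^{-2}$.*

*Proof.* We may assume that all $z_j\ge0$. Let $\delta(\Delta)$ be the expected squared length of the projection of $h$ onto $\mathcal C_\Delta(z)$. This is the statistical dimension of [1].

For $0<\Delta\le\|z\|_\infty$, the cone is the intersection of the cones with smaller $\Delta$. For $0\le\Delta<\|z\|_\infty$, it is the closure of the union of those with larger $\Delta$. Hence $\delta(\cdot)$ is continuous on $[0,\|z\|_\infty]$. At the endpoints the cone is a half-space and a ray, so the values are $N-\frac12$ and $\frac12$. Let $\Delta_0$ be the smallest solution of
$$\delta(\Delta_0)=\delta:=m+m^{2/3}.$$
Let $\mu$ be the projection of $h$ onto $\mathcal C=\mathcal C_{\Delta_0}(z)$. Since projection is 1-Lipschitz, the Gaussian Poincaré inequality gives $|\mu|=\sqrt\delta+O_P(1)$.

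(i) Suppose that $\|z-\Gamma w\|_\infty\le\Delta_0$. Then $w\ne0$ and $\langle\lambda,\Gamma w\rangle\ge0$ for all $\lambda\in\mathcal C$. So $-\Gamma w/|w|$ lies in the polar cone of $\mathcal C$, whose distance from $h$ is $|\mu|$. Now apply (7), noting that $\sqrt\delta-\sqrt{m+K^2}\to\infty$.

(ii) The main step is to prove
$$|\mathbb E\mu|^2\ge c\,\delta.\tag{8}$$
Since $\Delta_0<\|z\|_\infty$, Slater's condition holds. So there is a Lagrange multiplier $\beta=\beta(h)\ge0$ such that, with $t=\beta\Delta_0$,
$$\mu_j=(h_j+\beta z_j-t)_+-(-h_j-\beta z_j-t)_+ .$$
It follows that $t\sqrt N\ge|h+\beta z-\mu|\ge\operatorname{dist}(h,\mathbb Rz)-|\mu|$. By (A3), there is a constant $c_0>0$ such that $t\ge c_0$ w.h.p., uniformly in $z$. Hence, for some constant $c_1>0$:

- If $z_j\ge\Delta_0$, then $\mu_j\ge(h_j)_+-(-h_j-t)_+$, and so $\mathbb E\mu_j\ge c_1$.
- If $z_j<\Delta_0$, then $\mu_j=0$ whenever $-t\le h_j\le0$, and so $p_j:=\mathbb P(\mu_j\ne0)\le1-c_1$.

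Near almost every point, the map $h\mapsto\mu$ coincides with the orthogonal projection $P$ onto the span of a face of $\mathcal C$. Put $d_j=\mathbb E|\nabla\mu_j|^2=\mathbb EP_{jj}\le1$. Gaussian integration by parts gives
$$\sum_jd_j=\mathbb E\langle\mu,h\rangle=\mathbb E|\mu|^2=\delta .$$
The Hermite expansion shows that $\operatorname{Var}f(h)\le\frac12(\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2)$ for Lipschitz $f$. Also $\nabla\mu_j=0$ almost everywhere on $\{\mu_j=0\}$, so $|\mathbb E\nabla\mu_j|^2\le p_jd_j$ by the Cauchy–Schwarz inequality. Therefore
$$|\mathbb E\mu|^2=\delta-\sum_j\operatorname{Var}\mu_j\ge\frac12\sum_j(1-p_j)d_j\ge\frac{c_1}2\sum_{z_j<\Delta_0}d_j .$$
On the other hand, $|\mathbb E\mu|^2\ge c_1^2\,\#\{j:z_j\ge\Delta_0\}\ge c_1^2\sum_{z_j\ge\Delta_0}d_j$. Together these bounds prove (8).

Now put $e=\mathbb E\mu/|\mathbb E\mu|$, $a=|\mathbb E\mu|/\sqrt\delta\ge c$, $\gamma=m^{-1/7}$, and
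$$S=\{\lambda\in\mathcal C:\ |\lambda|=1,\ |\langle\lambda,e\rangle-a|\ge\gamma\}.$$
By the Poincaré inequality, $\langle\mu/|\mu|,e\rangle=a+O_P(m^{-1/2})$. So w.h.p. every $\lambda\in S$ is at distance at least $\gamma/2$ from $\mu/|\mu|$. Since $h-\mu$ lies in the polar cone, every $\lambda\in S$ then satisfies
$$\langle\lambda,h\rangle\le\langle\lambda,\mu\rangle\le|\mu|(1-\gamma^2/8)\le\sqrt m-\tfrac18m^{3/14}+O_P(m^{1/6}).$$
By (6), $S$ misses $\ker\Gamma^T$ w.h.p.

On that event, take unit vectors $\lambda,\lambda'\in\mathcal C\cap\ker\Gamma^T$. Their sum belongs to the same cone, so
$$2(a-\gamma)\le\langle\lambda+\lambda',e\rangle\le(a+\gamma)|\lambda+\lambda'| .$$
Thus $|\lambda-\lambda'|^2=4-|\lambda+\lambda'|^2\le16\gamma/a\le K^{-4}$. ∎

Below, $R$ is a uniformly random $N\times N$ signed permutation matrix, independent of everything else.

**Lemma 4.** *Let $D:\mathbb R^N\to[0,\infty)$ be convex, positively homogeneous and $K^{-2}$-Lipschitz, and put $W=\mathbb ED(h)$. Let $\|v\|_\infty\le BK^{-2/5}$ and $\rho^2=|v|^2/N$. Then, with probability at least $1-e^{-cK^2}$,*
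$$\big|D(h+Rv)-\sqrt{1+\rho^2}\,W\big|\le C(\omega W+K^{-1}).$$
*The constants do not depend on $D$ or $v$.*

*Proof.* The function $D$ is subadditive. Let $\xi$ be independent of $h$ and have independent symmetric coordinates. We use two standard facts [17].

(a) If $\|\xi\|_\infty\le\omega$, then $\mathbb ED(\xi)\le2\omega W$. This follows from the contraction principle and Jensen's inequality.

(b) If $\|\xi\|_\infty\le1$, then each of $D(\xi)$ and $D(h+\xi)$ is within $K^{-1}$ of its mean with probability at least $1-Ce^{-cK^2}$. This follows from Gaussian concentration and Talagrand's inequality for convex Lipschitz functions.

Round each $v_j$ toward zero to a multiple of $\omega$, obtaining $\bar v$. This changes $\rho$ by at most $\omega$, and it changes $D(h+Rv)$ by at most $\max_\pm D(\pm R(v-\bar v))$. Applying (a) and (b) conditionally on the permutation, we see that the last quantity is at most $2\omega W+K^{-1}$ with the required probability. So we may assume that the $|v_j|$ take at most $k\le BK+1$ values.

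Let $\xi$ have i.i.d. coordinates distributed as $(Rv)_1$. The event that $(|\xi_j|)$ is a rearrangement of $(|v_j|)$ has probability at least $(N+1)^{-k}=e^{-o(K^2)}$ [3, Theorem 11.1.4]. Given this event, $\xi$ has the law of $Rv$. By (b), it is therefore enough to prove
$$|\mathbb ED(Y)-sW|\le2\omega W+K^{-2},\qquad\text{where } Y=h+\xi,\quad s=\sqrt{1+\rho^2}.\tag{9}$$

Let $H$ be the d.f. of $Y_1$, and let $\mathcal N$ and $\varphi$ be the standard normal d.f. and density. Expand $H(x)=\mathbb E\mathcal N(x-\xi_1)$ in $\xi_1$, using its symmetry, and expand $\mathcal N(x/s)$ in $\rho^2$. Uniformly for $|x|\le\ln N$, both functions equal
$$\mathcal N(x)+\tfrac12\rho^2\varphi'(x)+O\big(K^{-8/5}(\ln N)^3\varphi(x)\big).$$
The remainder is $o(\omega\varphi(x))$. Hence $\mathcal N((x-\omega)/s)\le H(x)\le\mathcal N((x+\omega)/s)$ for these $x$.

The variables $Z_j=s\,\mathcal N^{-1}(H(Y_j))$ are i.i.d. $N(0,s^2)$ and are odd functions of $Y_j$. They satisfy $|Z_j-Y_j|\le\omega$ whenever $|Y_j|\le\ln N$. Split $Z-Y$ into its restriction to those coordinates and a remainder. Fact (a) applies to the first part. The expected squared length of the remainder is at most $CN\,\mathbb P(|Y_1|>\ln N)^{1/2}=o(1)$. Subadditivity and the Lipschitz bound now give (9). ∎

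*Proof of Theorem 1.* After a linear change of the parameter, $\theta=0$, $\Sigma_N=I_q$ and $|x_j|\le B$. The pair $(R^{-1}\epsilon,R^{-1}\Xi)$ has the law of $(\epsilon,\Xi)$, and its dual vector is $R^{-1}\ell$. So we may replace $X$ by $\tilde X=RX$. The estimates below are uniform in $F$ and hold for all minimizers simultaneously.

Write $\Xi=[\Xi_0,\Gamma]$, where $\Gamma$ has $K$ columns, and put $A=[\Gamma,\tilde X]$. Let $\hat t$ consist of the last $K$ coordinates of $\hat w$, and put $\hat p=(\hat t,\hat\theta)$. By Lemma 1, $\hat t\ne0$ a.s. The matrix $A$ is independent of $\mathcal F=\sigma(\epsilon,\Xi_0)$.

*Step 1: the dual sets.* Let $\Delta_0=\Delta_0(\epsilon)$ be given by Lemma 3, and let $\Delta_1=\min_w\|\epsilon-\Xi_0w\|_\infty\ge\hat\Delta$. Let $S_\Delta$ be the set of unit vectors in $\mathcal C_\Delta(\epsilon)\cap\ker\Xi_0^T$. By Lemma 3, we may work on the $\mathcal F$-measurable event that $\Delta_0\le\Delta_1$ and $\operatorname{diam}S_{\Delta_0}\le K^{-2}$. The same lemma shows that $\ell\in S_{\Delta_0}$ w.h.p.

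Choose an $\mathcal F$-measurable $\ell_0\in S_{\Delta_1}$. For $\Delta\in[\Delta_0,\Delta_1]$, define
$$D_\Delta(v)=\max_{\lambda\in S_\Delta}\langle\ell_0-\lambda,v\rangle,\qquad W_\Delta=\mathbb E_hD_\Delta(h).$$
These functions satisfy the assumptions of Lemma 4 and are nonincreasing in $\Delta$.

Put $\psi=A^T\ell_0=(\psi',\psi'')$. Then $\psi'\sim N(0,I_K)$. Since $\mathbb E|\tilde X^Tv|^2=q|v|^2$ for every fixed $v$,
$$|\psi|=\sqrt K+O_P(1),\qquad\psi''=O_P(1),\qquad\psi''=\tilde X^T\ell+o_P(1).\tag{10}$$

*Step 2: w.h.p. $W_{\Delta_0}\ge2\sqrt K$.* Let $\Gamma'$ be an independent standard Gaussian $N\times K^2$ matrix. By Lemma 3(i) applied to $[\Xi_0,\Gamma']$, w.h.p. some $\lambda\in S_{\Delta_0}$ satisfies $\Gamma'^T\lambda=0$. Hence w.h.p.
$$Z:=\max_{\lambda\in S_{\Delta_0}}|\Gamma'^T(\ell_0-\lambda)|\ge|\Gamma'^T\ell_0|\ge K/2.$$
Chevet's inequality [17, Section 8.7] gives $\mathbb E(Z\mid\mathcal F)\le C(W_{\Delta_0}+K\cdot K^{-2})$. By Markov's inequality, $\mathbb P(Z\ge K/2,\ W_{\Delta_0}<2\sqrt K)\to0$, which proves the claim.

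*Step 3: roundness.* Let $\mathcal Q=\{(t,u)\in\mathbb R^K\times\mathbb R^q:\ |u|\le K^{-2/5}|t|\}$. We claim that w.h.p.
$$\big|D_\Delta(Ap)-W_\Delta|p|\big|\le C(\omega W_\Delta+K^{-1})|p|\quad\text{for all }p\in\mathcal Q,\ \Delta\in[\Delta_0,\Delta_1].\tag{11}$$
Condition on $\mathcal F$. By homogeneity, take $p=(t,u)$ with $|t|=1$. Then $Ap=\Gamma t+R(Xu)$, and Lemma 4 applies with $\rho=|u|$.

Split $[\Delta_0,\Delta_1]$ into the intervals on which $\lfloor NW_\Delta\rfloor$ is constant. There are at most $N^2$ of them, because $W_\Delta\le\sqrt N$. On each interval, the supremum and the infimum of the functions $D_\Delta$ are monotone limits. So these two envelopes also satisfy the assumptions of Lemma 4, and their Gaussian means differ by at most $1/N$.

Apply Lemma 4 to all the envelopes at all points of a $1/N$-net of $\{p\in\mathcal Q:|t|=1\}$. This involves $e^{O(K\ln N)}=e^{o(K^2)}$ events, so a union bound applies. Finally, w.h.p. the operator norm of $A$ is at most $4\sqrt N$, so passing from the net to all $p$ costs $O(N^{-1/2})$. This proves (11).

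*Step 4: the direction of $\hat p$.* Put $\Delta'=\max(\hat\Delta,\Delta_0)$, $d(p)=D_{\Delta'}(Ap)$ and $W=W_{\Delta'}$. Every $\lambda\in S_{\Delta'}$ is orthogonal to the columns of $\Xi_0$, and hence
$$\langle\lambda,\epsilon-A\hat p\rangle\le\hat\Delta\|\lambda\|_1\le\langle\lambda,\epsilon\rangle .$$
Thus $\langle\lambda,A\hat p\rangle\ge0$ for all such $\lambda$, which gives
$$0\le d(\hat p)\le\langle\psi,\hat p\rangle.\tag{12}$$

Next, w.h.p. $|\psi|\le(1+C\omega)W+C/K$. If $\hat\Delta<\Delta_0$, this follows from Step 2 and (10). Otherwise, a normalized solution of the LPP dual to (3) lies in $S_{\Delta'}\cap\ker A^T$, so $d(\psi)\ge|\psi|^2$. Since $\psi\in\mathcal Q$ w.h.p., the bound then follows from (11).

In particular, $W\ge\sqrt K/2$, so that $K^{-1}\le2\omega W$. Therefore, w.h.p.,
$$|\psi|\le(1+C\omega)W,\qquad\big|d(p)-W|p|\big|\le C\omega W|p|\quad\text{for }p\in\mathcal Q.\tag{13}$$

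Let $\vartheta$ be the angle between $\psi$ and $\hat p$. By (12), $\vartheta\le\pi/2$. Choose $s\in(0,1]$ with $s\sin\vartheta=\min(\sin\vartheta,K^{-2/5}/4)$, and put
$$p=\frac\psi{|\psi|}+s\frac{\hat p}{|\hat p|}.$$
The component of $p$ along $\psi$ has length $1+s\cos\vartheta$, and the orthogonal component has length $s\sin\vartheta$. So $p\in\mathcal Q$ w.h.p., by (10). Subadditivity of $d$, together with (12) and (13), gives
$$(1-C\omega)W|p|\le d(p)\le(1+C\omega)W+s|\psi|\cos\vartheta\le(1+C\omega)W(1+s\cos\vartheta).$$
Since $|p|^2=(1+s\cos\vartheta)^2+s^2\sin^2\vartheta$, we obtain $s\sin\vartheta\le C\sqrt\omega=CK^{-7/10}$. By the choice of $s$, this forces $\sin\vartheta\le CK^{-7/10}$.

Thus $\hat p/|\hat p|=\psi/|\psi|+O_P(K^{-7/10})$, and (10) yields
$$\sqrt K\,\hat\theta/|\hat t|=\tilde X^T\ell+o_P(1).$$
By Lemma 1, $|\hat t|^2/K=(1+o_P(1))|\hat w|^2/m$. This proves (5).

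*Step 5: assertions (i) and (ii).* We have $\langle e,\tilde X^T\ell\rangle=\sum_js_j\ell_j\langle e,x_{\pi(j)}\rangle$, where the signs $s_j$, the uniform permutation $\pi$ and $\ell$ are independent. Hoeffding's inequality gives (i).

Given $\ell$, the sum $\sum_j\ell_j^2\langle e,x_{\pi(j)}\rangle^2$ has mean 1. Its terms are nonpositively correlated, so its variance is at most $B^4\|\ell\|_\infty^2$. Now (ii) follows from Lindeberg's theorem, applied conditionally on $(\ell,\pi)$, and the Cramér–Wold device. ∎

To find $|\hat w|$, we use Gordon's theorem in the way developed in [15, 16]. Let $\rho_N>0$, and let $\Delta_N(x)$ be affine functions with slope at least $\rho_N$ that are positive on an open interval $I$. For $\beta\ge0$ and $x\in I$, put
$$V_j=\Big(\Big|h_j+\frac{\beta\epsilon_j}{\rho_N}\Big|-\frac{\beta\Delta_N(x)}{\rho_N}\Big)_+^2,\qquad J_N(\beta,x)=\frac1m\sum_{j=1}^NV_j .$$
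Let $J:[0,\infty)\times I\to[0,\infty]$ be lower semicontinuous. Assume that each $J(\cdot,x)$ is convex, is finite for large $\beta$, and tends to infinity as $\beta\to\infty$. Call $(\beta,x)$ *regular* if $J_N(\beta,x)\to J(\beta,x)$ in probability and, when this limit is finite, $\max_jV_j=o_P(m)$.

**Lemma 5.** *Suppose that, for each $x\in I$, the pair $(\beta,x)$ is regular for all $\beta>0$ with at most one exception. Suppose also that, for some $\beta_*>0$ and $x_*\in I$:*

*(a) $J(\beta,x_*)>1$ for $\beta\ne\beta_*$;*

*(b) for each $x>x_*$, we have $J(\beta,x)<1$ for $\beta$ near $\beta_*$;*

*(c) for $x<x_*$, we have $\inf_\beta J(\beta,x)>1$, and this infimum tends to 1 as $x\uparrow x_*$.*

*Then $|\hat w|/\rho_N\to1/\beta_*$ and $\|\ell\|_\infty\to0$ in probability.*

*Proof.* For $\lambda\in\mathcal C_{\Delta_N(x)}(\epsilon)$,
$$\langle\lambda,h\rangle\le\Big\langle\lambda,h+\frac{\beta\epsilon}{\rho_N}\Big\rangle-\frac{\beta\Delta_N(x)}{\rho_N}\|\lambda\|_1\le\sum_j|\lambda_j|V_j^{1/2}.\tag{14}$$
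By (a), (b) and lower semicontinuity, we can choose $\beta_-<\beta_0<\beta_+$ arbitrarily close to $\beta_*$, and $x_*<x_1<x_2$, so that
$$J(\beta_0,x_1)<1<J(\beta_\pm,x_2)$$
and all three pairs are regular. For unit $\lambda$, the right side of (14) is at most $(mJ_N)^{1/2}$. So (6), applied conditionally on $\epsilon$, shows that w.h.p. $\hat\Delta\le\Delta^\circ<\Delta_N(x_1)$.

Put $b=\beta_-(x_2-x_1)$ and
$$U_\beta=\{v:\ \|v+\beta\epsilon/\rho_N\|_\infty\le\beta\Delta_N(x_1)/\rho_N+b\}.$$
By Theorem 1, w.h.p. $\|X(\hat\theta-\theta)\|_\infty\le B|T_N|\,|\hat w|/\sqrt m\le b|\hat w|$. Hence w.h.p.
$$-\Xi\hat w/|\hat w|\in U_{\hat\beta},\qquad\text{where }\hat\beta=\rho_N/|\hat w|.$$

The set $\{(\beta,v):\beta\ge0,\ v\in U_\beta\}$ is a polyhedron. So $f(\beta)=\operatorname{dist}^2(h,U_\beta)/m$ is convex, and the union of the $U_\beta$ over a closed interval or half-line is closed and convex. We have $f(\beta_0)\le J_N(\beta_0,x_1)$ and $f(\beta_\pm)\ge J_N(\beta_\pm,x_2)$. By convexity, w.h.p. $f\ge1+c$ outside $(\beta_-,\beta_+)$. Applying (7) to the unions over $[0,\beta_-]$ and $[\beta_+,\infty)$, we get $\hat\beta\in(\beta_-,\beta_+)$ w.h.p. This is the first claim.

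Now fix $a\in(0,1)$. By (c), there is a regular pair $(\beta,x)$ with $x<x_*$ and $(1-a^2)J(\beta,x)<1$.

If convex functions converge on a dense set to a lower semicontinuous, coercive convex function that is finite on an interval, then their infima converge [14, Theorems 7.17 and 7.33]. Apply this along subsequences on which $J_N(\cdot,x)$ converges a.s. on a countable dense set. By (c), it gives $\inf J_N(\cdot,x)\ge1+c$ w.h.p.

Use (7) for the union of all $U_\beta$, now with $x$ in place of $x_1$ and with $b=0$. W.h.p., no $w\ne0$ satisfies $\|\epsilon-\Xi w\|_\infty\le\Delta_N(x)$. By Lemma 1 with $q=0$, it follows that $\Delta^\circ>\Delta_N(x)$, and so $\ell\in\mathcal C_{\Delta_N(x)}(\epsilon)$.

For unit vectors $\lambda$ in this cone with $\|\lambda\|_\infty\ge a$, inequality (14) gives, w.h.p.,
$$\langle\lambda,h\rangle\le\max_jV_j^{1/2}+\big((1-a^2)\,mJ_N(\beta,x)\big)^{1/2}\le(1-c)\sqrt m .$$
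By (6), w.h.p. none of these vectors lies in $\ker\Xi^T$. Hence $\|\ell\|_\infty<a$ w.h.p. ∎

*Proof of Theorem 2.* (i) Put $\Delta=a^2|\epsilon|/\sqrt N$, where $a$ is a large constant. A unit vector $\lambda\in\mathcal C_\Delta(\epsilon)$ has $\|\lambda\|_1\le\sqrt N/a^2$. So w.h.p., for all such $\lambda$,
$$\langle\lambda,h\rangle\le\frac{\sqrt N}a+\Big(\sum_j(|h_j|-a)_+^2\Big)^{1/2}\le\frac{\sqrt m}2 .$$
By (6), $\hat\Delta<\Delta$ w.h.p., and then $|X(\hat\theta-\theta)+\Xi\hat w|\le(1+a^2)|\epsilon|$.

Project onto the orthogonal complement of the columns of $X$. Then $\Xi$ becomes a standard Gaussian $(N-q)\times m$ matrix, whose smallest singular value is w.h.p. at least $c\sqrt N$. Thus $|\hat w|=O_P(|\epsilon|/\sqrt N)$, and Theorem 1 gives the bound. If $\mathbb E|\epsilon_1|<\infty$, then $|\epsilon|^2\le\|\epsilon\|_\infty\|\epsilon\|_1=o_P(N^2)$.

(ii) Take $\rho_N=1$, $\Delta_N(x)=x$ and $I=(0,x_F)$. By the law of large numbers, every pair is regular, with
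$$J(\beta,x)=\kappa^{-1}\mathbb E(|\eta+\beta\epsilon_1|-\beta x)_+^2=2\kappa^{-1}\mathbb E(\eta+\beta(\epsilon_1-x))_+^2 .$$
This function is continuous, strictly convex in $\beta$, and strictly decreasing in $x$ when $\beta>0$. By Jensen's inequality it is at least $2\kappa^{-1}\beta^2\,\mathbb E(\epsilon_1-x)_+^2$. So $j(x)=\min_{\beta\ge0}J(\beta,x)$ is attained and is continuous on $[0,x_F)$.

We have $j(0)=1/\kappa>1$. Also $j(x)<1$ near $x_F$. Indeed, if $x_F=\infty$, then $J(1,x)\to0$ as $x\to\infty$. If $x_F<\infty$, then $J(\beta,x_F)\to0$ as $\beta\to\infty$. Hence $j(x_*)=1$ for some $x_*\in I$. The corresponding minimizer $\beta_*$ is unique, and it is positive because $J(0,x)=1/\kappa$. Conditions (a)–(c) follow.

Finally, $J(1/\sigma,\Delta(\sigma))=1$. So $\Delta(\sigma)\ge x_*$, with equality exactly at $\sigma=1/\beta_*$. Lemma 5 and Theorem 1(ii) complete the proof. ∎

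*Proof of Theorem 3.* By Theorem 1(ii), it suffices to verify the assumptions of Lemma 5 with $\rho_N/\beta_*=\sigma_N$. In each case, $I$ is a small interval around $x_*$.

Put $Y=\eta+\beta(\epsilon_1-\Delta_N(x))/\rho_N$. By symmetry, $\frac Nm\mathbb Ef(V_1)=n\,\mathbb Ef(Y_+^2)$ whenever $f(0)=0$. By the weak law of large numbers for triangular arrays, a pair with $J(\beta,x)<\infty$ is therefore regular if
$$n\,\mathbb EY_+^2\to J(\beta,x),\qquad n\,\mathbb E\big[Y_+^2;\ Y_+^2>\delta m\big]\to0\quad\text{for all }\delta>0.\tag{15}$$

*Cases 1 and 2.* Take $\rho_N=1/b_n$ and $\Delta_N(x)=a_n+x/b_n$. In case 2 we may assume that $a_n=x_F$. We have
$$\nu_N(y):=n\bar F(a_n+y/b_n)\to\nu(y):=-\ln G(y).$$
Moreover,
$$\nu_N(y)\le Ce^{C|y|}\ \ (y\le0),\qquad\nu_N(y)\le Ce^{-y/2}\ \ (y\ge0).\tag{16}$$
In case 1, this holds because the convex function $-\ln\nu_N$ lies, outside $[0,1]$, above the line through its values at 0 and 1, and these values tend to 0 and 1. In case 2, it follows from Potter's bounds [8] for the regularly varying function $\bar F(x_F-\cdot)$. Both arguments apply while $a_n+y/b_n$ is at least some fixed $x_0<x_F$. To the left of that point, $\nu_N$ increases at most by the factor $1/\bar F(x_0)$, so (16) persists.

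For $k=2,4$, let $f_k(y)=\mathbb E(\eta+\beta(y-x))_+^k$. Then $n\,\mathbb EY_+^k=\int f_k'(y)\nu_N(y)\,dy$. The derivative $f_k'$ grows polynomially at $+\infty$ and has Gaussian decay at $-\infty$. By (16) and dominated convergence, both integrals have finite limits. This gives (15), with
$$J(\beta,x)=\int\mathbb E(\eta+\beta(y-x))_+^2\,|\nu'(y)|\,dy\qquad(\beta>0).$$
This function is strictly convex in $\beta$ and strictly decreasing in $x$. We set $J(0,x)=\infty$.

In case 1,
$$J(\beta,x)=2\beta^2e^{1/(2\beta^2)}e^{-x},\qquad\min_\beta J(\beta,x)=e^{1-x}.$$
So (a)–(c) hold with $\beta_*=1/\sqrt2$ and $x_*=1$.

In case 2, for $x<0$,
$$J(\beta,x)=\frac{2\beta^{-\alpha}M(\beta|x|)}{(\alpha+1)(\alpha+2)}.$$
This tends to infinity as $\beta\to0$ and as $\beta\to\infty$. By strict convexity, $\tau_\alpha$ exists and is unique. We have $\min_\beta J(\beta,x)=(x/x_*)^\alpha$ with $x_*=-c_\alpha\tau_\alpha$. So (a)–(c) hold with $\beta_*=1/c_\alpha$.

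*Case 3.* Put $L=\sqrt{2\ln n}$ and $s=\gamma_{nL^2}$. Take $\rho_N=s/L$ and $\Delta_N(x)=sx$, so that $Y=\eta+\beta L(\epsilon_1/s-x)$. We show that every pair with $\beta x\ne1$ is regular for
$$J(\beta,x)=\begin{cases}(\beta x)^2(d_\alpha/x)^\alpha,&\beta x\ge1,\\ \infty,&\beta x<1.\end{cases}$$

Let $\beta x<1$. Then $V_j\ge1$ whenever $\epsilon_j\ge0$ and $h_j\ge\beta xL+1$. The number of such $j$ is binomial with mean $m\,n^{1-\beta^2x^2+o(1)}$. So $J_N\to\infty$ in probability.

Let $\beta x>1$, and choose $y_0>0$ with $\beta(x-y_0)>1$. The event $\{\epsilon_1\le sy_0\}$ contributes at most $n^{1-\beta^2(x-y_0)^2}=o(1)$ to $n\,\mathbb EY_+^2$. Its complement contributes
$$\int_{y_0}^\infty\mathbb E\big(\eta/L+\beta(y-x)\big)_+^2\,\mu_N(dy),\qquad\text{where }\mu_N(y,\infty)=\frac{\bar F(sy)}{\bar F(s)}\to y^{-\alpha}.$$
By Potter's bounds, the measures $\mu_N$ on $(y_0,\infty)$ have bounded mass and a bounded moment of some order greater than 2. So the integral tends to
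$$\beta^2\int_x^\infty(y-x)^2\alpha y^{-\alpha-1}\,dy=J(\beta,x).$$
The same moment bound gives the second condition in (15), because $m/L^2\to\infty$ by (A3).

Since $\alpha>2$, conditions (a)–(c) hold with $x_*=d_\alpha$ and $\beta_*=1/d_\alpha$. ∎
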